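# A SHORT PROOF OF TODD'S THEOREM ON PROJECTED SCALED STEEPEST DESCENT FOR THE POSITIVE SEMI-DEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd showed that, for a strictly feasible positive semi-definite linear complementarity problem, the Kojima-Mizuno-Yoshise potential reduction algorithm keeps its iteration bound when it moves along the projected scaled steepest descent direction. We give a short self-contained proof, in which one inner-product identity replaces the eigenvalue analysis. The proof also raises the constant in the first-order estimate from $\sqrt3/4$ to $\sqrt{2/3}$, the best value independent of the dimension.

## 1. *Introduction*

The subject of this note is a theorem of Todd [6] on the linear complementarity problem (LCP):

$$\text{find } x,y\ge 0 \text{ in } \mathbb R^n \text{ such that } y=Mx+q \text{ and } x^Ty=0 .$$

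Throughout, $M$ is positive semi-definite, meaning that $z^TMz\ge0$ for all $z$; symmetry is not required. We suppose that there are strictly feasible points, that is, members of

$$S_{++}:=\{(x,y):\ y=Mx+q,\ x>0,\ y>0\}.$$

Kojima, Mizuno and Yoshise [4] measure progress in $S_{++}$ by the potential

$$f(x,y):=\rho\ln x^Ty-\sum_j\ln x_jy_j-n\ln n,\qquad \rho:=n+\sqrt n .$$

The arithmetic-geometric mean inequality gives $f(x,y)\ge\sqrt n\ln x^Ty$. Hence a method that starts with $f=O(\sqrt n\,t)$ and lowers $f$ by a constant at every step reaches $x^Ty\le 2^{-t}$ within $O(\sqrt n\,t)$ steps. Their algorithm achieves this by scaling $x$ and $y$ symmetrically and solving a linear system for the direction. Todd's theorem says that the orthogonal projection of the scaled gradient may be used instead.

The only proof of this theorem that we know is the one in [6]. It takes three lemmas from [4] and adds a fourth, which locates the eigenvalues of

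$$H=(I+\tilde M)(I+\tilde M^T\tilde M)^{-1}(I+\tilde M^T),$$

where $\tilde M$ is the scaled matrix. That lemma needs a separate argument for each end of the spectrum. One uses the reversal of the semi-definite order under inversion. The other uses a matrix square root and the comparison of $H$ with a second matrix having the same eigenvalues.

In section 2 we prove the theorem without computing the projection and without assuming any of these lemmas. The effect of projecting is captured by a one-line identity, and the length of the gradient is bounded by one application of the Cauchy-Schwarz inequality. These two facts yield the optimal constant directly.

Several ingredients are borrowed. The treatment of the step length and of the second-order term is that of [4]. The gradient bound, lemma 1(b) below, is also due to Kojima, Mizuno and Yoshise, and Nesterov and Todd [5] extend it to self-scaled cones. Its usual proof splits the gradient orthogonally, discards all but one coordinate of one part, and completes a square (see Gordon [2] for an exposition); we give a more direct one. Kojima, Megiddo and Ye [3] and Ye and Pardalos [7] describe the projection by a multiplier, as we do, in their analyses of a differently scaled method. Finally, following a quadratic inequality by the arithmetic-geometric mean inequality is a classical route to Kantorovich's inequality; see Diaz and Metcalf [1].

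For completeness, section 3 derives the other theorem of [6], which identifies the algorithms for linear and convex quadratic programming with the LCP algorithm. That section is a condensed form of Todd's own argument.

Norms are Euclidean unless marked, $e$ is the vector of ones, and $X,Y,W,S$ are the diagonal matrices formed from the vectors $x,y,w,s$.

## 2. *Steepest descent in the symmetric scaling*

Fix $(x,y)\in S_{++}$ and $\tau\in(0,1)$. A step has the form

$$(\bar x,\bar y):=(x,y)-\theta(\Delta x,\Delta y),\qquad \Delta y=M\Delta x,\quad\theta>0, \tag{2.1}$$

and it stays in $S_{++}$ provided that

$$\theta\|X^{-1}\Delta x\|_\infty\le\tau,\qquad\theta\|Y^{-1}\Delta y\|_\infty\le\tau . \tag{2.2}$$

Put

$$V:=(XY)^{1/2},\qquad v:=Ve,\qquad v_{\min}:=\min_j v_j,\qquad u:=\frac{\rho}{\|v\|^2}\,v-V^{-1}e . \tag{2.3}$$

With $D:=(XY^{-1})^{1/2}$, the symmetric scaling multiplies the first block of variables by $D^{-1}$ and the second by $D$. It carries $(x,y)$ to $(v,v)$, where the gradient of $f$ is $(u,u)$. It carries the direction to

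$$(\xi,\eta):=(D^{-1}\Delta x,\ D\Delta y).$$

The condition $\Delta y=M\Delta x$ becomes $\eta=\tilde M\xi$, where $\tilde M:=DMD$ is again positive semi-definite. Also $X^{-1}\Delta x=V^{-1}\xi$ and $Y^{-1}\Delta y=V^{-1}\eta$.

In these variables, the functions $g_1$ and $g_2$ of [4, 6] are

$$g_1:=-u^T(\xi+\eta),\qquad g_2:=\frac{\rho}{\|v\|^2}\,\xi^T\eta+\frac{\|V^{-1}\xi\|^2+\|V^{-1}\eta\|^2}{2(1-\tau)} . \tag{2.4}$$

They matter because (2.2) implies

$$f(\bar x,\bar y)\le f(x,y)+\theta g_1+\theta^2g_2 . \tag{2.5}$$

To see this standard estimate, write $\bar x^T\bar y=\|v\|^2-\theta v^T(\xi+\eta)+\theta^2\xi^T\eta$ and apply $\ln\sigma\le\sigma-1$ to $\sigma=\bar x^T\bar y/x^Ty$. Then apply $-\ln(1-\sigma)\le\sigma+\sigma^2/(2(1-\tau))$, valid for $|\sigma|\le\tau$, to each component of $\theta V^{-1}\xi$ and $\theta V^{-1}\eta$.

The direction of [4] is determined by

$$\xi+\eta=u/\|u\|,\qquad\eta=\tilde M\xi . \tag{2.6}$$

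For steepest descent, let $(p_x,p_y)$ be the orthogonal projection of $(u,u)$ onto the subspace $L:=\{(z,\tilde Mz):z\in\mathbb R^n\}$, and set

$$u':=p_x+p_y,\qquad(\xi,\eta):=(p_x,p_y)/\|u'\| . \tag{2.7}$$

Since $I+\tilde M$ is nonsingular, this is the only solution of $\xi+\eta=u'/\|u'\|$, $\eta=\tilde M\xi$, which is how the direction is specified in [6, (2.15)].

Here is theorem 1 of [6], with the stronger constant $\sqrt{2/3}$ where [6] has $\sqrt3/4$.

**Theorem 1.** *Let $M$ be positive semi-definite, $(x,y)\in S_{++}$, $\tau\in(0,1)$ and $\theta=v_{\min}\tau$. Then $u'\ne0$, and the direction $(\Delta x,\Delta y)=(D\xi,D^{-1}\eta)$ given by (2.7) satisfies (2.2) and*

$$\theta g_1\le-\sqrt{2/3}\;\tau, \tag{2.8}$$

$$\theta^2g_2\le\max\left\{\frac{n+\sqrt n}{2n},\ \frac1{2(1-\tau)}\right\}\tau^2 . \tag{2.9}$$

For $n\ge2$ and $\tau=.4$, the right-hand sides of (2.8) and (2.9) are less than $-.32659$ and $.13657$. By (2.5), each step then lowers $f$ by at least $.19$, and the bound of $O(\sqrt n\,t)$ steps follows. The corresponding decrease is $.03$ in [6], and $.2$ in [4] for the direction (2.6).

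*Proof.* By the two parts of lemma 1 below and the arithmetic-geometric mean inequality,

$$3u^Tu'\ \ge\ \|u'\|^2+\frac{3}{2v_{\min}^2}\ \ge\ \frac{\sqrt6\,\|u'\|}{v_{\min}} .$$

The middle term is positive, so $u'\neq0$. As $\theta g_1=-\tau v_{\min}u^Tu'/\|u'\|$, we obtain (2.8).

Next let $\gamma:=2\xi^T\eta=2\xi^T\tilde M\xi\ge0$. From $\|\xi+\eta\|=1$ we get $\|\xi\|^2+\|\eta\|^2=1-\gamma$. Hence $\gamma\le1$ and

$$\theta^2\left(\|V^{-1}\xi\|^2+\|V^{-1}\eta\|^2\right)\le(1-\gamma)\tau^2,$$

which gives (2.2). Together with $\|v\|^2\ge nv_{\min}^2$, it also gives

$$\theta^2g_2\le\left(\gamma\,\frac{\rho}{2n}+(1-\gamma)\,\frac1{2(1-\tau)}\right)\tau^2 ,$$

and this convex combination is at most the maximum in (2.9). It remains to prove the lemma.

**Lemma 1.** *If $M$ is positive semi-definite and $(x,y)\in S_{++}$, then*

a) $\ 3u^Tu'\ge\|u'\|^2+2\|u\|^2$;

b) $\ \|u\|^2\ge 3/(4v_{\min}^2)$.

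*Proof.* (a) The residual $(r_x,r_y):=(u-p_x,\,u-p_y)$ is orthogonal to $L$. Thus $r_x=-\tilde M^Tr_y$ and $p_x^Tr_x+p_y^Tr_y=0$. Since $u'-u=p_x-r_y=p_y-r_x$ and $2u-u'=r_x+r_y$,

$$(u'-u)^T(2u-u')=(p_x-r_y)^Tr_x+(p_y-r_x)^Tr_y=2\,r_y^T\tilde Mr_y\ge0 . \tag{2.10}$$

Multiplying out the left-hand side gives (a).

(b) Let $z$ be the vector $V^{-1}e$ with one entry equal to $1/v_{\min}$ halved. Then $v^Tz=n-\frac12$, so by Cauchy-Schwarz $\|v\|^2\|z\|^2\ge(n-\frac12)^2\ge n(n-1)$. Expanding $\|u\|^2$ from (2.3), and using $\rho(2n-\rho)=n(n-1)$, we find

$$\|u\|^2=\|V^{-1}e\|^2-\frac{n(n-1)}{\|v\|^2}\ \ge\ \|V^{-1}e\|^2-\|z\|^2=\frac{3}{4v_{\min}^2}.$$

This proves the lemma, and with it the theorem. ∎

Inequality (2.10) has a simple picture: $u'$ lies in the ball whose diameter is the segment from $u$ to $2u$. The angle between $u'$ and $u$ is therefore at most $\arcsin\frac13$, and steepest descent keeps at least the fraction $2\sqrt2/3$ of the first-order decrease obtained from (2.6). In the matrix terms of [6], $u'=Hu$. Since (2.10) holds for any vector $u$, it says that $(H-I)(2I-H)$ is positive semi-definite, so the eigenvalues of $H$ lie in $[1,2]$. Conversely, the improved constant could be extracted from those eigenvalue bounds by adding Kantorovich's inequality to the argument of [6].

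The same vectors settle the skew-symmetric case. We have

$$\|u'-u\|^2=(p_x-r_y)^T(p_y-r_x)=p_x^T\tilde Mp_x-r_y^T\tilde Mr_y . \tag{2.11}$$

If $M$ is skew-symmetric, so is $\tilde M$, and both terms vanish. Then $u'=u$ and the directions (2.6) and (2.7) agree, as Todd found.

No constant larger than $\sqrt{2/3}$ makes (2.8) true for all $n$. Indeed, let $n\ge2$ and $x=y=v=(1,\sqrt2,\dots,\sqrt2)^T$. Then $D=I$, $v_{\min}=1$ and

$$\|u\|^2=\frac{n+1}{2}-\frac{n(n-1)}{2n-1}=\frac{3n-1}{4n-2}.$$

Take for $M$ the orthogonal projector onto a line chosen so that $\|Mu\|^2=\|u\|^2/3$, and put $q:=v-Mv$. The vector $(0,u-Mu)$ is orthogonal to $L$, so $(p_x,p_y)=(u,Mu)$. It follows that $u^Tu'=\frac43\|u\|^2$ and $\|u'\|^2=2\|u\|^2$, whence

$$\theta g_1=-\tau\sqrt{\frac89\cdot\frac{3n-1}{4n-2}}\ \longrightarrow\ -\sqrt{2/3}\;\tau\qquad(n\to\infty).$$

## 3. *Linear and quadratic programs as LCP's*

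Consider the problem

$$\text{(QP)}\qquad\min\ \{\,c^Tw+\tfrac12w^TQw:\ Aw=b,\ w\ge0\,\},$$

where $w\in\mathbb R^n$ and $Q$ is symmetric and positive semi-definite. The primal-dual potential reduction algorithm for (QP) works in the set

$$\tilde S_{++}:=\{(w,s)>0:\ Aw=b,\ \ s-Qw-c\in\operatorname{range}A^T\}, \tag{3.1}$$

which we suppose nonempty. It steps from $(w,s)$ to $(w,s)-\theta(\Delta w,\Delta s)$, where

$$(WS)^{-1/2}(S\Delta w+W\Delta s)=u/\|u\|,\qquad A\Delta w=0,\qquad\Delta s-Q\Delta w\in\operatorname{range}A^T, \tag{3.2}$$

and $u$ is formed as in (2.3) from $V=(WS)^{1/2}$.

Row operations on $Aw=b$ and deletion of redundant equations affect neither (3.1) nor (3.2). After reordering the variables we may therefore take $A=[\bar A_1,\ I]$, and we split $w=(w_1,w_2)$ and $s=(s_1,s_2)$ to match. Put

$$Z:=\begin{bmatrix}I\\-\bar A_1\end{bmatrix},\qquad\hat w:=\begin{pmatrix}0\\b\end{pmatrix}.$$

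Then $Aw=b$ means $w=Zw_1+\hat w$, and the range of $A^T$ is the null space of $Z^T$. So the linear conditions in (3.1) say exactly that $y=Mx+q$, where

$$x:=\begin{pmatrix}w_1\\s_2\end{pmatrix},\quad y:=\begin{pmatrix}s_1\\w_2\end{pmatrix},\quad M:=\begin{bmatrix}Z^TQZ&\bar A_1^T\\-\bar A_1&0\end{bmatrix},\quad q:=\begin{pmatrix}Z^T(c+Q\hat w)\\b\end{pmatrix}. \tag{3.3}$$

This is the LCP of [6, (3.10)]. Its matrix is positive semi-definite, and is skew-symmetric when $Q=0$.

The same calculation with $b=0$ and $c=0$ turns the last two conditions in (3.2) into $\Delta y=M\Delta x$. Moreover, passing from $(w,s)$ to $(x,y)$ merely exchanges $w_j$ and $s_j$ for certain $j$, which alters neither $w_js_j$ nor $s_j\Delta w_j+w_j\Delta s_j$. Thus $V$ and $u$ are unchanged, and the first equation in (3.2) reads $\xi+\eta=u/\|u\|$. The systems (3.2) and (2.6) are therefore the same. With (2.11), this establishes

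**Theorem 2** (Todd [6]). *Let $Q$ be symmetric and positive semi-definite and $\tilde S_{++}$ nonempty. From corresponding starting points and with equal step sizes, the algorithm for (QP) based on (3.2) and the Kojima-Mizuno-Yoshise algorithm for the LCP (3.3) produce the same iterates, under the identification in (3.3). If $Q=0$, so does the LCP algorithm based on the steepest descent direction (2.7).*
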